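# The General Form of Pseudoaffine Vector Fields on Symmetric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector field $T$ on a Riemannian manifold is pseudoaffine if $T$ and $-T$ are pseudomonotone along geodesics. We determine all such fields, with no regularity assumption, on every connected open subset of a simply connected Riemannian symmetric space. Each of them is a positive multiple of a Killing field, unless it is tangent to a de Rham factor of constant curvature and normal to totally geodesic hypersurfaces. On the whole space, only real hyperbolic factors produce exceptions. In particular, the one-dimensional metric foliations of a simply connected symmetric space are all homogeneous if and only if the space has no real hyperbolic factor. An incomplete Ricci-flat example shows that the local result does not extend to Einstein manifolds.

*Keywords:* Pseudomonotone vector field, pseudoaffine map, symmetric space, Killing field, metric foliation

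*2020 Mathematics Subject Classification:* 47H05, 26B25, 53C35, 53C12

## 1. Introduction

Multiplying a map by a positive function does not change the solutions of the associated variational inequality. It also preserves pseudomonotonicity, although it usually destroys monotonicity. One would therefore like to know when a pseudomonotone map is just a rescaled monotone map. Bianchi, Hadjisavvas and Schaible answered the two-sided version of this question in $\mathbb R^n$. They call a map $T$ *pseudoaffine* if both $T$ and $-T$ are pseudomonotone; see also [3].

**Theorem 1.1.** [2]: *The pseudoaffine maps $\mathbb R^n\to\mathbb R^n$ are exactly the maps $T(x)=g(x)(Ax+b)$, where $g$ is a positive function, $A$ is linear and skew-symmetric, and $b\in\mathbb R^n$.*

Monotonicity and its generalizations are also studied on Riemannian manifolds [12, 16]. There a vector field $T$ is called *pseudomonotone* if, for every geodesic $\gamma$ defined on $[0,1]$ and contained in the domain of $T$,
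$$\langle T(\gamma(0)),\dot\gamma(0)\rangle\ge0\ \Rightarrow\ \langle T(\gamma(1)),\dot\gamma(1)\rangle\ge0 .$$
Again $T$ is *pseudoaffine* if $T$ and $-T$ are pseudomonotone. Since geodesics can be reversed, this means that
$$\operatorname{sgn}\langle T(\gamma(t)),\dot\gamma(t)\rangle\ \text{ is constant along every geodesic }\gamma. \tag{1}$$
Vector fields are not assumed to be continuous, or even measurable.

The maps $Ax+b$ are the Killing fields of $\mathbb R^n$. On any manifold, the Killing fields are the smooth fields $X$ for which $\langle X,\dot\gamma\rangle$ itself is constant along geodesics, that is, for which $X$ and $-X$ are monotone. Thus Theorem 1.1 says that a conserved sign comes from a conserved quantity. We determine to what extent this is true on symmetric spaces. These include hyperbolic spaces, Grassmannians, compact Lie groups and the cone of positive definite matrices.

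Let $M$ be a simply connected Riemannian symmetric space. It is the product of a Euclidean space and of irreducible symmetric spaces. We call these the *factors* of $M$, counting the Euclidean space as a single factor. Our main result is local.

**Theorem 1.2.** *Let $K\subseteq M$ be open and connected. A vector field $T$ on $K$ is pseudoaffine if and only if at least one of the following holds.*

*a) There exist a Killing field $X$ of $M$ and a positive function $g$ such that*
$$T(x)=g(x)X(x),\qquad x\in K. \tag{2}$$

*b) $T$ is everywhere tangent to one factor of $M$, which has constant curvature. The set $W=\{T\ne0\}$ is open, $T/\|T\|$ is continuous on $W$, and every point of $W$ lies on a totally geodesic hypersurface of $W$ to which $T$ is normal. Every zero of $T$ has a neighborhood on which $T$ has the form (2).*

On the whole space, the second alternative gives something new only in negative curvature. By a hyperplane of the real hyperbolic space $\mathbb H^m$, $m\ge 2$, we mean a complete totally geodesic hypersurface.

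**Theorem 1.3.** *A vector field $T$ on all of $M$ is pseudoaffine if and only if it has the form (2), or else $M=\mathbb H^m\times M'$ and*
$$T(x,y)=g(x,y)\,(\nu(x),0),$$
*where $g$ is positive and $\nu$ is a continuous unit normal field of a partition of $\mathbb H^m$ into hyperplanes.*

Here $M'$ may be a point. Most symmetric spaces turn out to be more rigid than $\mathbb R^n$.

**Corollary 1.4.** *If no factor of $M$ of dimension at least two has constant curvature, then every pseudoaffine field on a connected open subset of $M$ has the form (2).*

For example, take the positive definite $m\times m$ matrices, $m\ge3$, with the metric $\langle\xi,\eta\rangle_x=\operatorname{tr}(x^{-1}\xi x^{-1}\eta)$. On every connected open subset the pseudoaffine fields are exactly
$$T(x)=g(x)\,(Bx+xB^{\top}),\qquad B\in\mathbb R^{m\times m},\quad g>0 .$$

The problem also has a geometric reading. A smooth foliation by curves is *metric* if a geodesic that is orthogonal to one leaf is orthogonal to all the leaves it meets. Equivalently, the leaves are locally equidistant [7]. The foliation is *homogeneous* if its leaves are the orbits of a one-parameter group of isometries.

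**Corollary 1.5.** *The one-dimensional metric foliations of $M$ are all homogeneous if and only if $M$ has no real hyperbolic factor.*

For smooth fields without zeros, several special cases are known. In constant curvature the alternative of Theorem 1.2 is due to Gromoll and Grove [6]. Its counterpart in Minkowski space is the classical Herglotz–Noether theorem on rigid motions; see [9] for the history and for extensions. Munteanu [15] proved homogeneity on compact Lie groups with bi-invariant metrics. Recently Lin, Mendes and Radeschi [13] showed that manifold submetries of compact normal homogeneous spaces have basic mean curvature. For foliations of compact symmetric spaces by circles, this is the main step towards homogeneity. These last two results are global and concern compact spaces. As far as we know, even Corollary 1.5 is new for the irreducible spaces of noncompact type other than $\mathbb H^m$.

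Symmetry cannot be replaced by homogeneity, as Mainkar and Schmidt showed on the three-sphere [14]. Example 6.1 shows that in Theorem 1.2 it cannot be replaced by the Einstein condition either. The corresponding question for Einstein space-times was studied in [18].

From the classical proofs we take the idea of using the curvature of the local space of integral curves. The new point is that, on a symmetric space, the covariant derivative of this curvature is a product of two polynomials (Lemma 5.2).

The "if" parts of both theorems are easy. A field of the form (2) clearly satisfies (1). In case b) it suffices to check (1) inside $W$, since (1) is a local condition. A geodesic of $W$ that is orthogonal to $T$ at some time stays for a while in the corresponding hypersurface. So the zero set of the continuous function $\langle T/\|T\|,\dot\gamma\rangle$ is open and closed, and (1) follows.

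The rest of the paper proves the converse. Section 2 shows that the direction of $T$ is locally Lipschitz. Section 3 describes $T$ along geodesics and near its zeros, where Theorem 1.1 is used. It also shows that the direction of $T$ is analytic except possibly at certain "planar" points. Section 4 treats the case where all points are planar, and Section 5 the smooth nonintegrable case. Section 6 combines these results.

We assume $n=\dim M\ge2$, the case $n=1$ being trivial. Throughout, $K\subseteq M$ is open and connected, $T$ is pseudoaffine on $K$, and
$$W=\{x\in K:T(x)\ne0\},\qquad u=T/\|T\|\ \text{ on }W .$$
A tangent vector or a geodesic is *horizontal* if it is orthogonal to $T$. For $x,y$ in a strongly convex ball in $K$ we put $\overrightarrow{xy}=\exp_x^{-1}y$. Then (1) gives
$$\operatorname{sgn}\langle T(x),\overrightarrow{xy}\rangle=-\operatorname{sgn}\langle T(y),\overrightarrow{yx}\rangle. \tag{3}$$
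The Euclidean norm in a chart is $|\cdot|$, and $R_v=R(\cdot,v)v$ is the Jacobi operator.

We use the following standard facts [8, 11]. The space $M$ is analytic and $\nabla R=0$. Each non-Euclidean factor is Einstein with nonzero constant. Killing fields are analytic, restrict to Jacobi fields along geodesics, and are determined by their value and covariant derivative at one point. A Killing field on a connected open subset extends to $M$. We also use the fact that an irreducible symmetric space containing a totally geodesic hypersurface has constant curvature [4, 10].

## 2. Reduction to the Lipschitz case

For $x\in W$ and $y$ near $x$ we set
$$\Phi_x(y)=\langle u(x),\overrightarrow{xy}\rangle .$$

**Proposition 2.1.** *The set $W$ is open and $u$ is locally Lipschitz.*

**Proof.** Continuity is obtained as in [2, Lemma 2.3]. Let $p\in W$ and $x_j\to p$. Take $y$ near $p$ with $\langle T(p),\overrightarrow{py}\rangle>0$. By (3), $\langle T(y),\overrightarrow{yx_j}\rangle<0$ for large $j$, and so $\langle T(x_j),\overrightarrow{x_jy}\rangle>0$. Hence $x_j\in W$ for large $j$. Moreover, every cluster point $e$ of $u(x_j)$ satisfies $\langle e,\xi\rangle\ge0$ whenever $\langle u(p),\xi\rangle>0$. Thus $e=u(p)$.

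Now use normal coordinates at $p$ with $u(p)=e_n$. Then $\Phi_x(y)=\sum_iG_i(x,y)u_i(x)$, where $G$ is smooth and $G(p,y)=y$. Choose a small ball $U$ about $p$ such that, for $x\in U$, the Euclidean gradient of $\Phi_x$ is within $1/4$ of $e_n$ on $U$.

Call a pair of distinct points $x,x'\in U$ *steep* if $x'_n-x_n\ge|x'-x|/2$. For such a pair, $\Phi_y(x')>\Phi_y(x)$ for all $y\in U$. By (3), the functions $\Phi_x$ and $\Phi_{x'}$ then have no common zero in $U$.

We claim that $|u(x')-u(x)|\le C|x'-x|$ for all steep pairs near $p$. Otherwise there is a sequence of steep pairs tending to $p$ along which $|x'-x|/\varepsilon\to0$, where $\varepsilon=|u(x')-u(x)|$. We may suppose that $(u(x')-u(x))/\varepsilon$ tends to a unit vector $c$. Since $\|u\|=1$, we have $c\perp e_n$. Then
$$\Big(\Phi_x,\ \frac{\Phi_{x'}-\Phi_x}{\varepsilon}\Big)\longrightarrow\Big(y_n,\ \sum_ic_iy_i\Big)\quad\text{in }C^1(U).$$
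The limit is a submersion that vanishes at $p$. So $\Phi_x$ and $\Phi_{x'}$ eventually have a common zero, a contradiction.

Finally, let $x,x'$ be any two distinct points near $p$. Each of them forms a steep pair with $x+3|x-x'|e_n$. Hence $|u(x)-u(x')|\le7C|x-x'|$. □

By Rademacher's theorem $u$ is differentiable almost everywhere in $W$. At a point of differentiability, (1) gives $\langle\nabla_vu,v\rangle=0$ for all $v\perp u$. Therefore
$$\nabla_Yu=\omega Y+\langle Y,u\rangle\,a, \tag{4}$$
where $a=\nabla_uu$ is horizontal, $\omega$ is skew-symmetric and $\omega u=0$. We also write $a(Y)=\langle a,Y\rangle$ and $\omega(Y,Z)=\langle\omega Y,Z\rangle$. Where $u$ is smooth, the distribution $u^\perp$ is integrable if and only if $\omega=0$.

## 3. Properties of pseudoaffine fields along geodesics

**Proposition 3.1.** *Let $x\in W$, and let $(\omega,a)$ be any limit of the pairs in (4) along a sequence of points of differentiability tending to $x$. Let $\gamma$ be a horizontal geodesic in $K$ with $\gamma(0)=x$ and $\dot\gamma(0)=v$. Let $J$ be the Jacobi field along $\gamma$ with*
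$$J(0)=u(x),\qquad \nabla_vJ(0)=\omega v-a(v)u(x).$$
*Then $J(t)$ is a positive multiple of $u(\gamma(t))$ whenever $\gamma(t)\in W$. If $u$ is differentiable at $x$ and $(\omega,a)$ is the pair at $x$, then also $J(t)=0$ whenever $T(\gamma(t))=0$.*

**Proof.** Suppose first that $u$ is differentiable at $x$, and use the pair at $x$. Fix $t$ and a vector $\xi$ at $y=\gamma(t)$. Let $\gamma_\varepsilon$ be the geodesic with $\gamma_\varepsilon(t)=y$ and $\dot\gamma_\varepsilon(t)=\dot\gamma(t)+\varepsilon\xi$. Let $Y$ be the variation field, and put
$$h(\varepsilon)=\langle u(\gamma_\varepsilon(0)),\dot\gamma_\varepsilon(0)\rangle .$$
By (4) and the constancy of the Wronskian of two Jacobi fields,
$$h'(0)=\langle J,\nabla_vY\rangle(0)-\langle\nabla_vJ,Y\rangle(0)=\langle J(t),\xi\rangle .$$
By (1), $h(\varepsilon)$ has the sign of $\varepsilon\langle T(y),\xi\rangle$. So $\langle J(t),\xi\rangle>0$ implies $\langle T(y),\xi\rangle>0$. Consequently, if $J(t)\ne0$, then $T(y)$ is a positive multiple of $J(t)$. This proves the last assertion, as well as the identity $J=\|J\|u$ at points of $W$.

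Since $u$ is continuous, this identity passes to the limit, so it holds in the general case. At a zero of $J$, the field $J/\|J\|$ has opposite one-sided limits. Hence $J$ cannot vanish at a point of $W$. □

Near a zero of $T$, Theorem 1.1 provides an exact model.

**Proposition 3.2.** *Let $T(p)=0$. There is a skew-symmetric map $A$ of $T_pM$ such that, in normal coordinates at $p$, the vector $T(x)$ is a positive multiple of $Ax$ for all small $x$.*

**Proof.** Let $U\subseteq K$ be a small strongly convex ball about $p$. Suppose that $p'\in U$ is another zero. All geodesics from $p$ or $p'$ are horizontal, so the distances from these two points are constant on the integral curves of $u$ in $U$. A point on the diameter through $p'$ is determined by these two distances, by the equality case of the triangle inequality. Such a point therefore cannot belong to $W$. Thus $U\cap W$ is a union of punctured diameters.

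Let $u$ be differentiable at $x\in U\cap W$, and apply Proposition 3.1 to the diameter through $x$. The Jacobi field vanishes at $p$, so in normal coordinates its value at $tx$ is $t\,u(x)$. Hence $T(tx)$ is a positive multiple of $T(x)$ for $0<t\le1$. By continuity of $u$, this holds for every $x\in U\cap W$.

We can therefore define $T_0$ on $T_pM=\mathbb R^n$ by $T_0(x)=T(\varepsilon x)/|T(\varepsilon x)|$ for small $\varepsilon>0$, with $T_0(x)=0$ if $T(\varepsilon x)=0$. Let $m_{ij}(x)$ be the coefficients of the metric. On $U/\varepsilon$, the field $T_0$ is pseudoaffine for the metric $m_{ij}(\varepsilon x)$. These metrics converge smoothly on compact sets to the Euclidean metric.

Suppose that $\langle T_0(x),y-x\rangle>0$ in the Euclidean metric. The same inequality holds with $x$ replaced by any nearby $x'$. Apply (3) to $x',y$ in the rescaled metrics and let $\varepsilon\to0$. We find that $T_0(y)\ne0$ and that $\langle T_0(y),y-x'\rangle\ge0$ for all $x'$ near $x$. Hence $\langle T_0(y),y-x\rangle>0$. The same argument applies to $-T_0$, so $T_0$ is pseudoaffine on $\mathbb R^n$. Since $T_0(0)=0$, Theorem 1.1 gives the result. □

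**Corollary 3.3.** *Suppose that $T\not\equiv0$. Then $W$ is connected and dense in $K$. If $X\not\equiv0$ is a Killing field and $X=\|X\|u$ on $W$, then (2) holds.*

**Proof.** The zeros with $A=0$ form the interior of the zero set. Near a zero with $A\neq0$, the zero set is $\ker A$, which has codimension at least two. So the interior of the zero set is open and closed in $K$, and hence empty. The zero set is therefore a closed submanifold whose components have codimension at least two. This gives the first assertion.

It also follows that, at each zero of $T$, the direction of $T$ has opposite one-sided limits along some geodesic. The same is true of $X$. But each direction is continuous where the corresponding field is nonzero. So $X$ and $T$ have the same zeros, and (2) follows. □

For $x\in W$ let
$$H_x=\{\exp_xv:\ v\perp u(x),\ \|v\|<\varepsilon\},$$
with $\varepsilon>0$ small. We call $x$ *planar* if, for some $\varepsilon$, the field $u$ is normal to $H_x$ at all points of $H_x$.

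**Proposition 3.4.** *Let $p\in W$.*

*a) If $p$ is planar, then $H_p$ is totally geodesic and consists of planar points. In particular, $u$ is parallel along $H_p$.*

*b) If $p$ is not planar, then $u$ is analytic near $p$.*

**Proof.** a) Let $h$ be the signed distance from $H_p$, with $\nabla h=u$ on $H_p$. Since $u$ is Lipschitz, $\|\nabla h-u\|\le C|h|$ locally. A unit speed geodesic that starts tangent to $H_p$ is horizontal, so $|dh/dt|\le C|h|$ along it. By Gronwall's lemma it stays in $H_p$ for small times. This proves a).

b) Use normal coordinates at $p$ with $u(p)=e_n$, so that $H_p\subseteq\{y_n=0\}$. By the Gauss lemma,
$$\Phi_y(p)=-y_n-\sum_i\big(u_i(y)-u_i(p)\big)y_i .$$
On a sufficiently small ball, the sum has Lipschitz constant at most $1/2$. By (3), it vanishes for $y_n=0$. On this ball, therefore,
$$|\Phi_y(p)|\ge|y_n|/2. \tag{5}$$

The points of $H_p$ in this ball at which $u$ is not normal to $H_p$ form a nonempty relatively open set. Choose $n-1$ linearly independent points in this set. Through the $i$-th point passes a horizontal geodesic $c_i$ that crosses $H_p$ transversally at time $0$.

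By Proposition 3.1, $u$ is analytic along $c_i$. So the function $(t,x)\mapsto\Phi_{c_i(t)}(x)$ is analytic. It vanishes at $(0,p)$, and by (5) its $t$-derivative there is nonzero. The implicit function theorem gives analytic functions $t_i(x)$ with $t_i(p)=0$ and $\Phi_{c_i(t_i(x))}(x)=0$. By (3), $u(x)$ is orthogonal to the $n-1$ vectors $\exp_x^{-1}c_i(t_i(x))$. These are analytic in $x$ and linearly independent near $p$. As $u$ is a continuous unit field, it is analytic near $p$. □

## 4. The case where all points are planar

**Proposition 4.1.** *Suppose that $T\not\equiv0$ and that every point of $W$ is planar. Then alternative b) of Theorem 1.2 holds.*

**Proof.** The assertions about $W$ follow from Propositions 2.1 and 3.4. The field $u$ is parallel along horizontal geodesics in $W$, and by Proposition 3.1 a positive multiple of it is a Jacobi field. So at each point of $W$ there is a quadratic form $k$ such that
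$$R_vu=k(v)u\qquad\text{for all }v\perp u .$$

Let $F$ be a non-Euclidean factor, and write $v_F$ for the component of $v$ tangent to $F$. Since $R_vv_F=0$, we have
$$k(v)\langle u_F,v\rangle=\langle R_vu,v_F\rangle=0 .$$
Suppose that $0\ne u_F\ne u$. Then $\langle u_F,\cdot\rangle$ does not vanish identically on $u^\perp$, so $k=0$. Summing $R_vu=0$ over an orthonormal basis of $u^\perp$ gives $\operatorname{Ric}(u)=0$. This is impossible, because $u_F\ne0$ and $F$ has nonzero Einstein constant.

Hence at each point $u$ is tangent to a single factor $F$, possibly the Euclidean one. Since $W$ is connected, $F$ does not depend on the point. If $F$ is not Euclidean, then $H_x$ meets the copy of $F$ through $x$ in a totally geodesic hypersurface. So $F$ has constant curvature in every case.

Finally, let $T(p)=0$ and let $A$ be as in Proposition 3.2. Normal coordinates respect the product structure, so the range of $A$ is tangent to $F$. Being skew-symmetric, $A$ vanishes on the other factors. Since $F$ has constant curvature, the field $x\mapsto Ax$ generates rotations of $F$. It is therefore a Killing field. □

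**Proposition 4.2.** *If in addition $K=M$, then $T$ has one of the two forms in Theorem 1.3.*

**Proof.** We distinguish two cases.

*Case 1: $T(p)=0$ for some $p$.* By Proposition 4.1, near $p$ the field $T$ is a positive multiple of a Killing field $X$. By Corollary 3.3, $X\not\equiv0$. Let $u$ be differentiable at $x$, and join $x$ to $p$ by a geodesic, which is necessarily horizontal.

The Jacobi field $J$ of Proposition 3.1 vanishes at $p$. At nearby points of the geodesic it is nonzero, so it is a positive multiple of $T$, and hence of $X$. Thus $J$ and $X$ are nonzero Jacobi fields that vanish at $p$ and have positively proportional derivatives there. So $X$ is a constant positive multiple of $J$, and $X(x)=\|X(x)\|u(x)$. By continuity this holds on all of $W$. Corollary 3.3 gives (2).

*Case 2: $T$ has no zeros.* Write $M=F\times M'$. The geodesics of $\{x\}\times M'$ are horizontal, and $u$ is parallel along horizontal geodesics. Hence $u(x,y)=(\nu(x),0)$. For the same reason, $\nu$ is normal to the complete hyperplane $\exp_x(\nu(x)^\perp)$ of $F$ at all of its points. Any two of these hyperplanes are therefore equal or disjoint.

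This is impossible if $F$ is a sphere. If $F$ is Euclidean, the hyperplanes are parallel, so $\nu$ is constant and (2) holds. If $F$ is hyperbolic, we obtain the second form. □

## 5. The case where $u$ is smooth and $\omega\ne0$

In this section $U\subseteq W$ is a nonempty open set on which $u$ is smooth and $\omega$ never vanishes. We show that $u$ is a positive multiple of a Killing field on some nonempty open subset. We are therefore free to shrink $U$.

Let $\theta=\langle u,\cdot\rangle$. By (4), the flow of $u$ preserves $\langle\cdot,\cdot\rangle-\theta^2$. So we may assume that the integral curves of $u$ are the fibres of a Riemannian submersion $U\to N$.

We recall the standard terminology [7, 17]. A horizontal tensor field $\tau$ is *basic* if it is the lift of a tensor field on $N$. For covariant $\tau$, this means that its Lie derivative $\dot\tau$ along $u$ vanishes. For horizontal $Y$, let $D_Y\tau$ be the horizontal part of $\nabla_Y\tau$. The operator $D$ lifts the Levi-Civita connection of $N$, so $D\tau$ is basic whenever $\tau$ is.

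By (4), $d\theta=\theta\wedge a+2\omega$. The identity $dd\theta=0$ then gives, for horizontal vectors,
$$(D_Ya)(Z)-(D_Za)(Y)=2\dot\omega(Y,Z), \tag{6}$$
$$\sum_{\text{cyclic in }v,Y,Z}\big[(D_v\omega)(Y,Z)+a(v)\,\omega(Y,Z)\big]=0. \tag{7}$$

**Lemma 5.1.** *If $a$ and $\omega$ are basic, then $u$ is locally a positive multiple of a Killing field.*

**Proof.** By (6), $a$ is the lift of a closed form. So locally $a=-d\log\ell$ with $\ell>0$. By (4),
$$\langle\nabla_Y(\ell u),Y\rangle=\theta(Y)\big(d\ell(Y)+\ell a(Y)\big)=0$$
for all $Y$. □

For a horizontal vector $v$ put
$$w=\omega v,\qquad q=\|w\|^2,\qquad\alpha=-a(v),\qquad R_vu=ku+r\quad(r\perp u).$$
Let $P$ be the restriction of $R_v$ to $u^\perp$, followed by the orthogonal projection onto $u^\perp$. Let $\bar R_v$ be the lifted Jacobi operator of $N$. O'Neill's formula [17] reads
$$\bar R_v=P+3\,w\otimes w. \tag{8}$$

Now let $v$ be the velocity of a horizontal geodesic, and denote $D_v$ by a prime. The horizontal lifts of one geodesic of $N$ form a family of geodesics. Its variation field is a Jacobi field of the form $J=fu$. Differentiating $\langle v,u\rangle=0$ across the family gives $f'/f=\alpha$. Since $\nabla_vu=w$ and $\nabla_vw=w'-qu$, the Jacobi equation becomes
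$$\alpha'=-\alpha^2+q-k,\qquad w'=-2\alpha w-r. \tag{9}$$

If $Y$ is horizontal and $Y'=0$, then $\nabla_vY=-\langle Y,w\rangle u$. Hence the fact that $R_v$ is parallel is expressed by
$$k'=2\langle r,w\rangle,\qquad r'=Pw-kw,\qquad P'=-(r\otimes w+w\otimes r). \tag{10}$$
We introduce the vector
$$z=2r+3\alpha w=-2w'-\alpha w, \tag{11}$$
which is a quadratic function of $v$ at each point of $U$.

**Lemma 5.2.** *Along horizontal geodesics,*
$$\bar R_v'=-2\,(z\otimes w+w\otimes z). \tag{12}$$
*Suppose that at every point of $U$ the map $v\mapsto z$ is nonzero, and put $c=\|\omega\|$. Then $\omega/c$ and $cz$ are basic. If $c$ is also basic, then so are $\omega$ and $a$.*

**Proof.** Formula (12) follows by differentiating (8) and using (9) and (10). It shows that the polynomial
$$(v,Y)\longmapsto\omega(v,Y)\,\langle z(v),Y\rangle=-\tfrac14\big\langle(D_v\bar R)(Y,v)v,Y\big\rangle$$
is basic. A nonzero polynomial has only finitely many divisors up to scalar multiples. The divisor $\omega(v,Y)$ varies continuously along each fibre, and the fibres are connected. Hence $\omega/c$ is basic, and then so is $cz$.

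If $c$ is basic, then $w$, $w'=(D_v\omega)v$ and $z$ are basic. By (11) so is $\alpha w$, and hence so is $a$. □

**Theorem 5.3.** *On some nonempty open subset of $U$, the field $u$ is a positive multiple of a Killing field.*

**Proof.** There are three cases.

*Case 1: $r\wedge w\ne0$ for some horizontal $v$.* Shrink $U$ so that such a vector exists at every point. Since $z\wedge w=2\,r\wedge w$, Lemma 5.2 applies. Put $w_0=w/c$. By (11),
$$(cz)\wedge w_0=z\wedge w=-2\,w'\wedge w=-2c^2\,w_0'\wedge w_0 .$$
Both $(cz)\wedge w_0$ and $w_0'\wedge w_0$ are basic, and they are nonzero for a suitable $v$. Hence $c$ is basic. Lemmas 5.2 and 5.1 finish this case.

*Case 2: $r\wedge w\equiv0$, but $z\not\equiv0$.* Shrink $U$ so that Lemma 5.2 applies. Again it suffices to show that $c$ is basic.

Fix a fibre, parametrized by arc length $s$ in the direction of $u$. Choose a geodesic of $N$ through the corresponding point whose initial velocity gives $w\ne0$ and $z\neq0$. Let $\gamma_s(t)$ be its horizontal lifts. For small $t$, put $\rho=\|w\|$ and $e=w/\rho$.

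The vector $e$ is basic by Lemma 5.2, and $e'=0$ by (9). So the function
$$\kappa(t)=\langle\bar R_ve,e\rangle$$
does not depend on $s$. It is not constant, because (12) gives $\kappa'=-4\langle z,w\rangle$ and $z$ is a nonzero multiple of $w$ at $t=0$.

We have $\nabla_vu=\rho e$ and $\nabla_ve=-\rho u$. Thus the plane spanned by $u$ and $e$ is parallel along $\gamma_s$. It is invariant under $R_v$, since $r$ and $Pw=r'+kw$ are multiples of $e$. Take the parallel frame of this plane that equals $(u,e)$ at $t=0$. In this frame $R_v$ is a matrix $C_s$ independent of $t$, and the coordinates $y=(y_1,y_2)$ of $J=fu$ satisfy
$$y''=-C_s\,y,\qquad y(0)=(1,0).$$
So $y_\pm=y_1\pm iy_2$ extend to entire functions of $t$ of exponential type. They depend continuously on $s$, uniformly on compact sets.

For small real $t$, the function $y_+$ has modulus $f$, and its argument has derivative $\rho$. Together with (8) and (9), this gives
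$$\alpha=\frac12\Big(\frac{y_+'}{y_+}+\frac{y_-'}{y_-}\Big),\qquad\rho=\frac1{2i}\Big(\frac{y_+'}{y_+}-\frac{y_-'}{y_-}\Big), \tag{13}$$
$$\kappa=\operatorname{tr}C_s-k+3\rho^2=\operatorname{tr}C_s+\alpha'+\alpha^2+2\rho^2. \tag{14}$$
These formulas extend $\alpha$, $\rho$ and $\kappa$ meromorphically to $\mathbb C$. The extension of $\kappa$ is still independent of $s$.

We now locate the complex zeros of $y_+$. They play a role similar to that of the focal distances in [13]. Let $t_0$ be a zero of order $m\ge1$.

- If $y_-(t_0)\ne0$, the coefficient of $(t-t_0)^{-2}$ in (14) is $-m(m+2)/4$. So $t_0$ is a pole of $\kappa$.
- If $y_-(t_0)=0$, then $y(t_0)=0$, and $y$ is odd about $t_0$. So $\alpha$ and $\rho$ are odd about $t_0$, and $\kappa$ is even about $t_0$.

If $\kappa$ is even about two points, then twice their difference is a period of $\kappa$. Since $\kappa$ is not constant, its poles and its centres of symmetry form a closed discrete set. This set is independent of $s$ and contains all zeros of $y_+$. By Rouché's theorem, the zeros of $y_+$ and their orders are independent of $s$.

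By Hadamard's factorization theorem, the function $y_+$ at parameter $s$ is the one at parameter $0$ multiplied by $\exp((b_1+ib_2)t)$, for some real $b_1,b_2$ depending on $s$. In the obvious notation,
$$\alpha_s=\alpha_0+b_1,\qquad\rho_s=\rho_0+b_2 .$$
Comparing (14) at $s$ and at $0$, we see that $b_1\alpha_0+2b_2\rho_0$ is constant in $t$.

Suppose that $b_2\ne0$, and consider the functions at parameter $0$. By (13), the residues of $\alpha_0$ are real and those of $\rho_0$ are purely imaginary. So $\rho_0$ has no poles. Thus $y_+$ and $y_-$ have the same zeros with the same orders, and Hadamard's theorem shows that $\rho_0$ is a constant, necessarily positive. It is then not odd about any point, so $y_+$ and $y_-$ have no common zero. Hence they have no zeros at all, and $\alpha_0$ is constant too. By (14), $\kappa$ is constant, a contradiction.

Therefore $b_2=0$. This means that $\rho=c\,\|(\omega/c)v\|$ is independent of $s$, so $c$ is basic.

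*Case 3: $z\equiv0$.* If $a\equiv0$, then $u$ is a Killing field by (4). So we may shrink $U$ and assume that $a$ never vanishes.

By (12), the Jacobi operators of $N$ are parallel along geodesics. The geodesic symmetries of $N$ are then local isometries, so $N$ is locally symmetric. From (10) and (11),
$$r=-\tfrac32\alpha w,\qquad w'=-\tfrac12\alpha w,\qquad q'=-\alpha q,\qquad k'=-3\alpha q. \tag{15}$$
Using $Pw=r'+kw$, (8) and (9), we find
$$\bar R_vw=\kappa w,\qquad\text{where now}\quad\kappa=\tfrac52k+\tfrac94\alpha^2+\tfrac32q .$$
Wherever $w\ne0$, the number $\kappa$ is an eigenvalue of the parallel operator $\bar R_v$. Hence, by (15),
$$0=\kappa'=\tfrac92\,\alpha\,(\alpha'-2q).$$
So $\alpha'=2q$ for a dense set of horizontal vectors, and therefore for all of them. By (9), $k=-\alpha^2-q$. With (6), we obtain
$$\kappa(v)=-\tfrac14a(v)^2-\|\omega v\|^2,\qquad(D_Ya)(v)=-2\langle\omega Y,\omega v\rangle+\dot\omega(Y,v). \tag{16}$$

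By continuity, $\kappa(v)$ is an eigenvalue of $\bar R_v$ for every $v$. The spectrum of $\bar R_v$ is a finite set. It does not change when $v$ is replaced by another lift of the same vector of $N$, or when $v$ is transported $D$-parallel along a horizontal curve. Consequently the quadratic form $\kappa$ is basic and $D\kappa=0$.

Next we claim that
$$(D_Y\omega)(v,Z)=-\tfrac12\big[a(v)\,\omega(Z,Y)+a(Z)\,\omega(Y,v)\big]. \tag{17}$$
Both sides are skew-symmetric in $v,Z$, and they agree for $Y=v$ by (15). So their difference is an alternating 3-form. Its cyclic sum vanishes by (7), which proves (17).

Inserting (16) and (17) into $(D_Y\kappa)(v)=0$ gives
$$a(v)\,\dot\omega(Y,v)=2\,a(\omega v)\,\omega(Y,v). \tag{18}$$
Consider the hyperplane $\{a(v)=0\}$ of $u^\perp$. On it, (18) says that $a(\omega v)\,\omega v=0$. The map $\omega$ has rank at least two, so it does not vanish identically there. Hence $a(\omega v)=0$ on this hyperplane. The same holds for $v=a$ by skew-symmetry, and so it holds for all $v$.

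Now (18) yields $\dot\omega=0$. Since $\omega$ and $\kappa$ are basic, (16) shows that $a\otimes a$ is basic. By continuity, $a$ is basic, and Lemma 5.1 applies. □

## 6. The general case

It remains to pass from a small open set to all of $K$, across points at which $u$ is not yet known to be smooth.

**Proof of Theorems 1.2 and 1.3.** If $T\equiv0$, take $X=0$. If $T\not\equiv0$ and all points of $W$ are planar, apply Propositions 4.1 and 4.2. So suppose that some $p\in W$ is not planar. We prove (2).

By Proposition 3.4, $u$ is analytic near $p$. If $\omega$ vanished near $p$, then $H_p$ would lie in an integral hypersurface of $u^\perp$, and $p$ would be planar. So Theorem 5.3 applies. It gives a Killing field $X$ of $M$ that is a positive multiple of $u$ on a ball where $\omega\ne0$. Let $V$ be the component containing this ball of the interior of
$$\{x\in W:\ X(x)\text{ is a positive multiple of }u(x)\}.$$
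By analyticity, $\omega\ne0$ on a dense subset of $V$. Also, $\|\omega\|$ is constant along the integral curves of $u$ in $V$, since the flow of $X$ preserves both the metric and $X/\|X\|$. We show that $V$ has no boundary point $x$ in $W$.

Suppose first that such a point $x$ is not planar. Then $u$ is analytic on a ball about $x$, so $X=hu$ on this ball, with $h$ analytic. At a zero of $h$, the skew-symmetric map $\nabla X=dh\otimes u$ would have rank at most one. It would therefore vanish, and this would force $X\equiv0$. Thus $h>0$ on the ball and $x\in V$, a contradiction. So all boundary points of $V$ in $W$ are planar.

Now suppose that $x$ is planar. Choose $x'\in V$ with $\omega(x')\ne0$, so close to $x$ that the integral curve of $u$ through $x'$ meets $H_x$. Follow this curve from $x'$ towards $H_x$ until it first meets $H_x\cup\partial V$, at a point $y$. By Proposition 3.4 a) and the preceding paragraph, $y$ is planar.

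On the other hand, $y$ is a limit of points of $V$ at which $\|\omega\|=\|\omega(x')\|$. So Proposition 3.1 holds at $y$ with a nonzero $\omega$. Along the horizontal geodesic from $y$ with velocity $v$, the field $u=J/\|J\|$ then has covariant derivative $\omega v$ at $y$. This is nonzero for some $v$, which contradicts Proposition 3.4 a).

Since $W$ is connected, $V=W$. Corollary 3.3 now gives (2). □

**Proof of Corollary 1.4.** Let $T\not\equiv0$ satisfy alternative b) of Theorem 1.2. The factor in question must be a line. So on the connected set $W$, the field $u$ is one of the two parallel unit fields tangent to this line. Corollary 3.3 gives (2). □

**Proof of Corollary 1.5.** Since $M$ is simply connected, a one-dimensional metric foliation has a smooth unit tangent field, and this field satisfies (1). If there is no real hyperbolic factor, Theorem 1.3 shows that the leaves are the orbits of a Killing field.

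Conversely, let $M=\mathbb H^m\times M'$. Take a complete smooth curve in $\mathbb H^m$ whose geodesic curvature is nonconstant and at most $1/2$, where $\mathbb H^m$ is normalized to have curvature $-1$. Its normal hyperplanes form a smooth foliation of $\mathbb H^m$ [5]. The lift to $M$ of the unit normal field is pseudoaffine, so its integral curves form a metric foliation. A copy of the given curve is a leaf. It is not an orbit, because an orbit of a one-parameter group of isometries has constant geodesic curvature. □

We end by showing that Theorem 1.2 fails for Einstein manifolds, even for analytic fields.

**Example 6.1.** Let $\sigma_1,\sigma_2,\sigma_3$ be left-invariant forms on $SU(2)$ with $d\sigma_1=\sigma_2\wedge\sigma_3$ and cyclically. Let $E_1,E_2,E_3$ be the dual fields. On $(0,\infty)\times SU(2)$ consider the metric
$$G=\frac{dx^2}{4\Delta}+\sum_{j=1}^3\frac{\Delta}{x+j}\,\sigma_j^2,\qquad\Delta=\sqrt{(x+1)(x+2)(x+3)} .$$
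This is one of the incomplete Ricci-flat metrics of [1]. Indeed, in the obvious orthonormal coframe, the three standard self-dual forms are the closed forms $d(\sqrt{x+j}\,\sigma_j)$. So $G$ is hyperkähler.

Let $T=E_1+E_3$ and $\tau=G(T,\cdot)$. The Lie derivatives of $\sigma_1,\sigma_2,\sigma_3$ along $T$ are $-\sigma_2$, $\sigma_1-\sigma_3$ and $\sigma_2$. Hence
$$(L_TG)(v,v)=-2\beta(v)\,\tau(v),\qquad\beta=\frac{\sigma_2}{x+2}.$$
Along a geodesic, $\tau(\dot\gamma)$ therefore has derivative $-\beta(\dot\gamma)\,\tau(\dot\gamma)$. So $T$ is pseudoaffine.

A positive multiple $hT$ is a Killing field only if $d\log h=\beta$, and $\beta$ is not closed on any open set. Nor is $T$ normal to a family of hypersurfaces, since $\tau\wedge d\tau$ restricts to a volume form on each sphere $\{x\}\times SU(2)$. The same computation on one of these spheres gives a compact homogeneous example of the kind found in [14].
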